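\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hl}{\hat\lambda}

\title{\bfseries Tight Bounds for Fixed-Gap Adversarial Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-gap adversarial dueling bandits of Saha, Koren and Mansour. Preferences among $K$ items change arbitrarily, except that one item leads all others by $\Delta$ in average Borda score over every initial segment of rounds. We determine, up to universal constants, how many rounds are needed to find this item with probability $1-\delta$. For small gaps the answer is $\Theta\big(K\Delta^{-2}\sqrt{\log(1/\delta)\log(K/\delta)}\big)$, the geometric mean of the stationary rate and the rate given by a union bound. For constant $\Delta$ and $\delta$ it is $\Theta\big(K(1/\Delta)^{\log^*K}\big)$, where $\log^*$ is the iterated logarithm. Thus the linear dependence on $K$ familiar from median elimination is unattainable. Regret behaves differently: when $\Delta$ is known, the optimal high-probability regret over long horizons is $\Theta(K\Delta^{-2}\log(1/\delta))$, as for stationary preferences. One algorithm attains both optima, while every explore-then-commit algorithm misses the optimal regret by a factor that is unbounded in $K$.
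\end{abstract}

\section{Introduction}

In a \emph{dueling bandit} problem, a learner compares two of $K$ items per round and sees only which one wins. The \emph{Borda score} of an item is its chance of beating a random opponent. Saha, Koren and Mansour~\cite{SKM} showed that against arbitrary time-varying preferences, the optimal Borda regret over $T$ rounds is $\tilde\Theta(K^{1/3}T^{2/3})$.

They also proposed an intermediate \emph{fixed-gap} model, in which the running average score of one item always exceeds that of every other item by $\Delta$. Their Borda-Confidence-Bound algorithm (BCB) compares random pairs until it can name this item, and then commits to it. With probability $1-\delta$, its commitment time and its regret are $O(K\Delta^{-2}\log(KT/\delta))$. Their lower bound, $\Omega(K/\Delta^2)$, uses stationary preferences. These results leave open whether the model is any harder than the stationary one.

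There are two natural guesses for the time needed to find the winner. For stationary preferences, median elimination~\cite{EMM} avoids the union bound over items and needs only $O(K\Delta^{-2}\log(1/\delta))$ rounds, so one might expect the same here. However, median elimination takes fresh samples in each stage, and the fixed-gap condition promises nothing about a short stretch of late rounds. So one might instead expect $K\Delta^{-2}\log(K/\delta)$ rounds to be necessary. Neither guess is correct.

\paragraph{Our contributions.}
\begin{itemize}
\item We determine the identification time up to universal constants for all $K\ge2$, $\Delta\le1/20$ and $\delta\le1/100$ (Theorem~\ref{thm:main}). As $K$ grows it passes through infinitely many regimes, each costing a further factor of $1/\Delta$. For $\delta=1/100$ the first two regimes and the limiting behavior are as follows; the stationary rate is $K/\Delta^2$ throughout.
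\begin{center}
\begin{tabular}{ll}
\toprule
Range of parameters & Rounds necessary and sufficient\\
\midrule
$\log K\le\Delta^{-2}$ & $\Theta\big(K\Delta^{-2}\sqrt{\log K}\big)$\\[2pt]
$\Delta^{-2}\le\log K\le\exp(\Delta^{-2})$ & $\Theta\big(K\Delta^{-3}\sqrt{\log(2+\Delta^2\log K)}\big)$\\[2pt]
$\Delta$ fixed, $K\to\infty$ & $\Theta_\Delta\big(K(1/\Delta)^{\log^*K}\big)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bound holds even if the winner has the highest score, ties allowed, in every single round.

\item We give an algorithm that commits at this optimal time and has regret $O(K\Delta^{-2}\log(1/\delta))$ with probability $1-\delta$, with no factor of $\log K$ or $\log T$ (Theorem~\ref{thm:ub}). This regret is optimal for $K\ge3$ and long horizons (Theorem~\ref{thm:lbreg}).

\item We show how far the design of BCB can be improved. Among algorithms that duel against random opponents until they commit, the optimal regret has the order of the identification time (Theorem~\ref{thm:etc}). For small gaps, elimination therefore reduces their $\log K$ factor to $\sqrt{\log K}$, and no further.
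\end{itemize}

The difficulty is that a lead can be saved for later. An item that trails badly at the start, while the learner's samples are spread thinly, may afterwards tie with the winner for a long time. No duel during the tie separates the two, so identification must wait. Waiting need not cause regret, since playing a tied item is free.

Our algorithm takes $\Delta$, a lower bound on the gap, as input, whereas BCB does not. Our lower bounds hold whether or not $\Delta$ is known.

\paragraph{Related work.}
Work on Borda regret after~\cite{SKM} has treated generalized linear preferences~\cite{Wu}, dynamic regret~\cite{Suk}, comparisons of several items~\cite{Gajane}, and best-of-both-worlds guarantees~\cite{Akash}. The last paper also gives a lower bound of order $\sum_i\Delta_i^{-2}\log T$ for stationary preferences with gaps $\Delta_i$. We know of no earlier bound separating the fixed-gap model of~\cite{SKM} from the stationary model with the same gap.

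Dueling an item against a random opponent samples its Borda score, which links the problem to best-arm identification~\cite{Jamieson}. The stationary rate for that problem is due to~\cite{EMM,MT}. Gap conditions on cumulative rewards appear in Seldin and Slivkins~\cite{SS}. Allesiardo, F\'eraud and Maillard~\cite{AFM} obtain $O(K\Delta^{-2}\log(K/(\delta\Delta)))$ samples when the gap survives every reweighting of rounds that their elimination algorithm can induce. Zierahn et al.~\cite{Zierahn} study adversarial shifts common to all arms.

The closest lower bound technique is that of Abbasi-Yadkori et al.~\cite{ABGMV}. They show that robustness to adversarial rewards makes stochastic best-arm identification harder, with bounds that match up to logarithmic factors. We borrow their idea of placing the decisive difference in early rounds, when an arm is lightly sampled. Our rates come from hiding the winner in a succession of large groups of items.

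The iterated logarithm is known to govern the number of \emph{rounds of adaptivity} in stationary best-arm identification~\cite{AAAK}, and the tower-shaped part of our elimination schedule follows that work. There the number of samples stays linear in $K$. Here $\log^*K$ appears as an exponent in the number of samples, although adaptivity is unrestricted.

\section{Problem Setup}
\label{sec:prob}

We use the protocol of~\cite{SKM}. An oblivious environment chooses matrices $P_1,P_2,\ldots\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$. In round $t$ the learner picks $x_t,y_t\in[K]$ and observes a Bernoulli outcome with mean $P_t(x_t,y_t)$. The Borda score is $b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j)$. The sequence has \emph{fixed gap $\Delta$} if some item $i^*$, the \emph{winner}, satisfies
\begin{equation}\label{eq:gap}
\sum_{s=1}^t\big(b_s(i^*)-b_s(i)\big)\ge\Delta t\qquad\text{for all $t\ge1$ and all $i\ne i^*$.}
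\end{equation}
We call the left side the \emph{lead} over $i$ at time $t$. A finite sequence satisfying~\eqref{eq:gap} can be repeated periodically, so nothing is lost by taking infinite sequences. The regret is
\[
R_T=\sum_{t=1}^T\Big(b_t(i^*)-\tfrac12\big(b_t(x_t)+b_t(y_t)\big)\Big).
\]
The \emph{identification time} $N(K,\Delta,\delta)$ is the least $t$ for which some learner, after $t$ rounds, names $i^*$ with probability at least $1-\delta$ on every sequence with fixed gap $\Delta$.

Throughout, $K\ge2$, $0<\Delta\le1/20$ and $0<\delta\le1/100$, and logarithms are natural. We write $\log^*K$ for the number of logarithms needed to bring $K$ to at most $1$. Put
\[
L=\log(1/\delta),\qquad \nu=L/\Delta^2,\qquad \phi(z)=\nu e^z .
\]
Thus $L\ge4.6$, $\nu\ge400L$ and $\phi(z)\ge\nu z$. The stationary identification time is $\Theta(K\nu)$. Since $\phi(0)=\nu$, the images of $(0,\nu]$ under the iterates $\phi^{(0)},\phi^{(1)},\ldots$ partition $(0,\infty)$.

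\begin{defn}\label{def:Phi}
Write $\log(K/\delta)=\phi^{(h)}(z)$ with an integer $h\ge0$ and $0<z\le\nu$, and set
\[
\Phi=\Delta^{-h}\sqrt{\max\{1,\,z/L\}} .
\]
\end{defn}

In words, start from $\log(K/\delta)$ and apply $x\mapsto\log(x/\nu)$ until the value is at most $\nu$. Then $h$ is the number of steps and $z$ is the final value. Our main result combines Theorems~\ref{thm:ub} and~\ref{thm:lb}.

\begin{thm}\label{thm:main}
$N(K,\Delta,\delta)=\Theta(K\nu\Phi)$, with universal implied constants.
\end{thm}

\begin{cor}
If $\Delta^2\log(K/\delta)\le\log(1/\delta)$, then $N=\Theta\big(K\Delta^{-2}\sqrt{\log(1/\delta)\log(K/\delta)}\big)$. For fixed $\Delta$ and $\delta$, we have $N=\Theta_{\Delta,\delta}\big(K(1/\Delta)^{\log^*K}\big)$.
\end{cor}

\begin{proof}
The first case is $h=0$. For the second, note that $e^x\le\phi(x)$ and $\phi(x)+\log(2\nu)\le e^{x+\log(2\nu)}$ for $x\ge0$. Iterating gives $\exp^{(h)}(0)\le\log(K/\delta)\le\exp^{(h)}(\nu+\log(2\nu))$. Hence $h=\log^*K+O_{\Delta,\delta}(1)$, and $\Delta^{-h}\le\Phi\le\Delta^{-h-1}$.
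\end{proof}

\section{An Optimal Algorithm for the Fixed-Gap Setting}
\label{sec:alg}

We first give an algorithm, Windowed Elimination, that commits to the winner within $O(K\nu\Phi)$ rounds and has regret $O(K\nu)$.

\subsection{The Windowed Elimination Algorithm}

To \emph{probe} item $i$ in round $t$ is to duel it against a uniformly random other item, so that the outcome has mean $b_t(i)$. The algorithm keeps a set of active items. At prescribed times $\tau_j$ it cuts this set to the $k_j$ items with the best estimated total score over a window $(\sigma_j,\tau_j]$.

Early windows start at time $0$, where~\eqref{eq:gap} applies directly. Their error is dominated by the first rounds, in which each item was rarely probed. Later windows discard those rounds. The winner's lead at time $\sigma_j$ may be as large as $\sigma_j$, so a later window must extend beyond $\sigma_j/\Delta$ before the winner is sure to lead within it.

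With $z$ as in Definition~\ref{def:Phi}, let
\[
n=\lceil100\nu\rceil,\qquad \ell=8Kn,\qquad a=\big\lceil\sqrt{z/L}\,\big\rceil,\qquad J=\lceil2a/\Delta\rceil .
\]
The schedule is deterministic:
\begin{center}
\begin{tabular}{llll}
\toprule
 & $\tau_j$ & $\sigma_j$ & $v_j$\\
\midrule
$0\le j<J$ & $j\ell$ & $0$ & $Lj^2$\\
$j=J$ & $J\ell$ & $\tau_a$ & $\phi(v_a)$\\
$j=J+r+1,\ r\ge0$ & $\lceil(1+2^{-r})\tau_{j-1}/\Delta\rceil$ & $\tau_{j-1}$ & $\phi(v_{j-1})$\\
\bottomrule
\end{tabular}
\end{center}
\emph{Epoch} $j$ consists of the rounds in $(\tau_j,\tau_{j+1}]$. Its length, number of active items and number of estimates per active item are
\[
\ell_j=\tau_{j+1}-\tau_j,\qquad k_j=\lceil Ke^{-8v_j}\rceil,\qquad n_j=\lceil ne^{4v_j}\rceil .
\]

Items are probed in random order, as in~\cite{AFM}, and at random positions within blocks of rounds, as in~\cite{AK}. Between probes we follow a bandit subroutine $\mathcal B(A,m)$, run for $m$ steps on a set $A$ of $k$ items. It is the INF algorithm~\cite{AB} with implicit exploration~\cite{Kocak,Neu}. Let $\eta=\sqrt{2/m}$ and $\gamma=1/\sqrt{km}$. At step $c$ the subroutine draws $I_c\sim p_c$, receives $X_c\in[0,1]$, and forms $\hl_c$, where
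\[
p_c=\arg\min_{p}\Big\{\eta\sum_{c'<c}\langle p,\hl_{c'}\rangle-2\sum_{i\in A}\sqrt{p(i)}\Big\},
\qquad
\hl_c(i)=\frac{X_c\1(I_c=i)}{p_c(i)+\gamma},
\]
and $p$ ranges over distributions on $A$.

\begin{algorithm}[ht]
\caption{\textbf{Windowed Elimination}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,\Delta,\delta$. \textbf{Initialize:} $A=[K]$, $j=0$.
\WHILE{$k_j\ge2$}
\STATE Split epoch $j$ into $m=n_jk_j$ intervals, called \emph{cells}, of length $\lfloor\ell_j/m\rfloor$ or $w=\lceil\ell_j/m\rceil$.
\STATE Group the cells into $n_j$ \emph{sweeps} of $k_j$ consecutive cells. At the start of each sweep, assign the items of $A$ to its cells by a fresh uniformly random bijection.
\STATE Start a new copy of $\mathcal B(A,m)$.
\FOR{each cell $c$ in order, with assigned item $i$ and length $|c|$}
\STATE Get $I_c$ from $\mathcal B$. Draw a uniformly random ordered pair $(t,t')$ of distinct rounds of $c$.
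\STATE Probe $i$ in round $t$ and $I_c$ in round $t'$, with outcomes $o$ and $o'$. Play $(I_c,I_c)$ in the other rounds of $c$.
\STATE Record $k_j|c|\,o$ as the estimate of $i$ for this sweep. Give $X_c=(1-o')|c|/w$ to $\mathcal B$.
\ENDFOR
\STATE $j\leftarrow j+1$. \emph{Cut $j$:} keep the $k_j$ items of $A$ with the largest sums of estimates over the sweeps in $(\sigma_j,\tau_j]$.
\ENDWHILE
\STATE Commit to the remaining item $\hat i$, and play $(\hat i,\hat i)$ from now on.
\end{algorithmic}
\end{algorithm}

\subsection{High Probability Analysis}

\begin{thm}\label{thm:ub}
Algorithm~\ref{alg} commits within $150\ell\Phi=O(K\nu\Phi)$ rounds. For every sequence with fixed gap $\Delta$ and every $T$, with probability at least $1-\delta$ it commits to $i^*$ and has
\[
R_T\le1601\,\frac{K}{\Delta^2}\log\frac1\delta .
\]
\end{thm}

The proof rests on three lemmas. For $j\ge1$, define the guaranteed lead and the variance proxy of the $j$th window by
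\[
D_j=\Delta\tau_j-\sigma_j,\qquad V_j=\sum_{d:\ \sigma_j\le\tau_d<\tau_j}\ell_d^2/n_d .
\]
The first lemma collects the properties of the schedule. It shows in particular that $k_j$ is nonincreasing and that every cell has at least two rounds, so the algorithm is well defined.

\begin{lem}\label{lem:sched}
\begin{enumerate}
\item[(a)] The sequence $v_j$ is nondecreasing, $v_j\ge Lj$, and $\ell\le\ell_j\le\ell e^{v_j}$.
\item[(b)] If $k_j\ge2$, then $2n_jk_j\le\ell e^{-4v_j}$.
\item[(c)] For $j\ge1$, we have $D_j>0$ and $D_j^2/(8V_j)\ge10v_j$.
\item[(d)] There is a $j$ with $k_j=1$ and $\tau_j\le150\ell\Phi$.
\end{enumerate}
\end{lem}

Next we bound the risk of a single cut.

\begin{lem}\label{lem:cut}
The probability that cut $j$ removes $i^*$ is at most $(K/k_j)\exp(-D_j^2/(8V_j))$.
\end{lem}

Finally we bound the regret of an epoch. Regret can be negative, so we control its positive part.

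\begin{lem}\label{lem:epoch}
Let $Z_j$ be the positive part of the regret in the rounds of epoch $j$ up to time $T$ if $i^*$ is active in that epoch, and let $Z_j=0$ otherwise. If $k_j\ge2$, then $\E[Z_j]\le2n_jk_j+13\ell_j/\sqrt{n_j}$.
\end{lem}

\noindent\textbf{Proof overview.}
By the first two lemmas, cut $j$ removes the winner with probability at most $\delta^{2j}$. Epoch $0$ costs at most its length $\ell=O(K\nu)$. The active set then shrinks so quickly that $\sum_{j\ge1}\E[Z_j]\le\delta\ell/2$, although the later epochs may be much longer than the first. Markov's inequality completes the argument. The full proofs are in Appendix~\ref{app:alg}.

\section{Lower Bounds}
\label{sec:lb}

We now show that both guarantees of Theorem~\ref{thm:ub} are tight. The main step is the following construction.

\begin{lem}\label{lem:lb}
Let $K>\delta^{-4}$. There are integers $t_0\ge5\nu$ and $t^*\ge\max\{4t_0,\,10^{-10}K\nu\Phi\}$, and a sequence with fixed gap $\Delta$, with these properties.
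\begin{enumerate}
\item[(i)] In every round the winner has the highest Borda score, possibly tied.
\item[(ii)] In each round after $t_0$, all but at most $K/32$ of the other items score at least $1/3$ less than the winner. After $t^*$ all of them do.
\item[(iii)] If the items are relabeled uniformly at random, any learner that names an item after $t^*$ rounds misses the winner with probability greater than $2\delta$.
\end{enumerate}
\end{lem}

\paragraph{Proof outline.}
For the first $t_0\approx K\nu$ rounds, the winner is only $\Delta$ better than a large crowd $G_0$. With probability well above $\delta$ it passes for a member of the crowd and takes part in only $O(\nu)$ duels.

During the same rounds, a second group $G_1$ of $\Omega(K)$ items trails by about $g\Delta$ per round. Condition~\eqref{eq:gap} then allows $G_1$ to behave exactly like the winner until time $t_1=gt_0$. All evidence that separates the winner from $G_1$ comes from its $O(\nu)$ early duels, which carry $O(g^2\Delta^2\nu)=O(g^2L)$ nats of information. Picking one item out of $\Omega(K)$ requires about $\log K$ nats. The winner therefore stays hidden if $g\approx\sqrt{(\log K)/L}$.

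Scores lie in $[0,1]$, so $g$ cannot exceed $1/\Delta$. For larger $K$ we repeat the idea. With $z_1\approx g^2L$ nats the learner can narrow $G_1$ by a factor of about $e^{z_1}$, so by time $t_1$ it has used the winner in roughly $\nu e^{z_1}=\phi(z_1)$ duels. A third group $G_2$ trails by a constant until $t_1$ and ties with the winner until about $t_1/\Delta$. The learner has roughly $\phi(z_1)$ nats against this group, and so on. Each further group applies $\phi$ to the available information and multiplies the time by nearly $1/\Delta$. The process ends when the information reaches $\log K$, which explains Definition~\ref{def:Phi}. The full proofs for this section are in Appendix~\ref{app:lb}.

\paragraph{Lower bound for identification.}
If $K\le\delta^{-4}$, then $h=0$ and $\Phi\le\sqrt5$, and a stationary instance suffices. Together with Lemma~\ref{lem:lb} this gives the lower half of Theorem~\ref{thm:main}.

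\begin{thm}\label{thm:lb}
$N(K,\Delta,\delta)\ge10^{-10}K\nu\Phi$.
\end{thm}

Theorem~\ref{thm:main} also holds for ordinary Bernoulli bandits whose means satisfy~\eqref{eq:gap}. The changes are given at the end of Appendix~\ref{app:lb}.

\paragraph{Lower bound for regret.}
The next bound is a routine high-probability version of the stationary construction in~\cite{SKM}. We include it to show that the regret in Theorem~\ref{thm:ub} is optimal.

\begin{thm}\label{thm:lbreg}
Let $K\ge3$. For every learner and every $T$, there is a stationary sequence with fixed gap $\Delta$ on which $R_T>\min\{\Delta T/8,\ K\nu/2700\}$ with probability greater than $\delta$.
\end{thm}

\paragraph{Lower bound for explore-then-commit algorithms.}
Call a learner \emph{explore-then-commit} if it probes an item of its choice in every round up to a stopping time, and afterwards plays a single pair $(\hat i,\hat i)$. This class contains BCB and its variants that choose adaptively which item to probe.

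\begin{thm}\label{thm:etc}
Let $K\ge3$, and let $T$ be sufficiently large in terms of $K,\Delta,\delta$. For every explore-then-commit learner there is a sequence with fixed gap $\Delta$ on which $R_T=\Omega(K\nu\Phi)$ with probability greater than $\delta$. Conversely, some explore-then-commit learner has $R_T=O(K\nu\Phi)$ with probability at least $1-\delta$ on every such sequence.
\end{thm}

In stationary two-armed Gaussian bandits, separating exploration from exploitation costs a constant factor~\cite{GKL}. Here it costs a factor of $\Theta(\Phi)$, which is unbounded in $K$.

\section{Conclusion and Future Scopes}

The fixed-gap model is strictly harder than the stationary model for identifying the Borda winner, by the factor $\Theta(\Phi)$. When the gap is known, it is no harder for high-probability regret over long horizons. Attaining that regret requires exploiting before the winner is known.

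The main remaining question is adaptation to an unknown gap. We do not know whether a learner without $\Delta$ can avoid every factor of $\log K$ in its regret, or whether it can certify the winner in time close to $K\nu\Phi$. It would also be interesting to determine the optimal \emph{expected} stopping time, since our lower bound concerns the time by which the learner succeeds with probability $1-\delta$.

\begin{thebibliography}{99}\small
\bibitem{ABGMV} Y.~Abbasi-Yadkori, P.~Bartlett, V.~Gabillon, A.~Malek, M.~Valko. Best of both worlds: Stochastic \& adversarial best-arm identification. \emph{COLT}, 2018. arXiv:2604.14860.
\bibitem{AAAK} A.~Agarwal, S.~Agarwal, S.~Assadi, S.~Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.
\bibitem{Akash} S.~Akash, P.~Gajane, J.~Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.
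\bibitem{AFM} R.~Allesiardo, R.~F\'eraud, O.-A.~Maillard. Random shuffling and resets for the non-stationary stochastic bandit problem. arXiv:1609.02139, 2016.
\bibitem{AB} J.-Y.~Audibert, S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{AK} B.~Awerbuch, R.~Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. \emph{STOC}, 2004.
\bibitem{EMM} E.~Even-Dar, S.~Mannor, Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
\bibitem{Gajane} P.~Gajane. Adversarial multi-dueling bandits. arXiv:2406.12475, 2024.
\bibitem{GKL} A.~Garivier, E.~Kaufmann, T.~Lattimore. On explore-then-commit strategies. \emph{NeurIPS}, 2016.
\bibitem{GMS} A.~Garivier, P.~M\'enard, G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research} 44, 2019.
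\bibitem{Jamieson} K.~Jamieson, S.~Katariya, A.~Deshpande, R.~Nowak. Sparse dueling bandits. \emph{AISTATS}, 2015.
\bibitem{Kocak} T.~Koc\'ak, G.~Neu, M.~Valko, R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.
\bibitem{LS} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{MT} S.~Mannor, J.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR} 5, 2004.
\bibitem{Neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem{SKM} A.~Saha, T.~Koren, Y.~Mansour. Adversarial dueling bandits. \emph{ICML}, 2021. arXiv:2010.14563.
\bibitem{SS} Y.~Seldin, A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. \emph{ICML}, 2014.
\bibitem{Suk} J.~Suk, A.~Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950, 2024.
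\bibitem{Wu} Y.~Wu, T.~Jin, H.~Lou, F.~Farnoud, Q.~Gu. Borda regret minimization for generalized linear dueling bandits. arXiv:2303.08816, 2023.
\bibitem{Zierahn} L.~Zierahn, W.~M.~Koolen, S.~Agrawal, C.~Katsimerou, D.~van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.
\end{thebibliography}

\appendix

\section{Appendix for Section~\ref{sec:alg}}
\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
(a) We have $J\ge40a$ and $J-1\le2a/\Delta$. Therefore
\[
LJ\le L(J-1)^2=v_{J-1}\le4a^2\nu\le\nu e^{La^2}=v_J .
\]
For $j\ge J$ we have $v_{j+1}\ge\nu v_j$. So $v_j$ is nondecreasing, $v_j\ge Lj$, and $v_{J+r}\ge4^r\nu$.

For $j<J$, $\ell_j=\ell$. For $j\ge J$, we have $20\tau_j\le\tau_{j+1}\le3\tau_j/\Delta\le\nu\tau_j$, so $\ell_j\ge\ell$. Since $\tau_J\le\ell v_J$, induction gives $\tau_j\le\ell v_j$ for $j\ge J$. Hence $\ell_j\le\ell\nu v_j\le\ell v_j^2\le\ell e^{v_j}$.

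(b) If $k_j\ge2$, then $Ke^{-8v_j}>1$, so $k_j\le2Ke^{-8v_j}$. Also $n_j\le2ne^{4v_j}$. Multiply these bounds and use $\ell=8Kn$.

(c) Suppose $j\le J$ and the window starts at $\tau_d$. Then
\[
8V_j\le\frac{8\ell^2}{n}\sum_{d'\ge d}e^{-4L(d')^2}\le\frac{10\ell^2}{n}e^{-4v_d}.
\]
For $j<J$ we have $d=0$ and $D_j=\Delta j\ell$, so $D_j^2/(8V_j)\ge\Delta^2j^2n/10\ge10Lj^2$. For $j=J$ we have $d=a$ and $D_J=(\Delta J-a)\ell\ge\ell$, so $D_J^2/(8V_J)\ge10\nu e^{4v_a}\ge10v_J$.

Now let $j=J+r$ and consider cut $j+1$, whose window is epoch $j$. Here $D_{j+1}\ge2^{-r}\tau_j$ and $\ell_j\le2\tau_j/\Delta$. Therefore
\[
\frac{D_{j+1}^2}{8V_{j+1}}\ge\frac{4^{-r}\Delta^2ne^{4v_j}}{32}\ge10\cdot4^{-r}e^{4v_j}\ge10\nu e^{v_j}=10v_{j+1},
\]
where we used $\Delta^2n\ge100L\ge320$ and $e^{3v_j}\ge v_j\ge4^r\nu$.

(d) We have $v_a\ge z$ and $a\Delta^{-h}\le2\Phi$. Also $k_j=1$ whenever $v_j\ge\log K$. If $h=0$, take $j=a$, for which $\tau_a\le2\ell\Phi$. If $h\ge1$, take $j=J+h-1$, for which $v_j=\phi^{(h)}(v_a)\ge\log(K/\delta)$. Since $\tau_{J+r}\ge2^r$, rounding up in the definition of $\tau_{J+r+1}$ costs a factor of at most $1+2^{-r}$. Using $\prod_{r\ge0}(1+2^{-r})<5$ and $J\le3a/\Delta$, we get
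\[
\tau_{J+h-1}\le25\,\Delta^{-(h-1)}J\ell\le75\,a\ell\Delta^{-h}\le150\ell\Phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Consider a sweep $S$ of epoch $d$ and condition on everything before it. The estimate of an active item $i$ has mean
\[
\sum_{c\subseteq S}\frac1{k_d}\cdot k_d|c|\cdot\frac1{|c|}\sum_{t\in c}b_t(i)=\sum_{t\in S}b_t(i).
\]
It lies in $[0,2\ell_d/n_d]$, because cells have length at most $2\ell_d/(n_dk_d)$.

Fix $i\ne i^*$. If both $i$ and $i^*$ are active in $S$, let $Y_S(i)$ be the estimate of $i$ minus that of $i^*$, centered at its conditional mean. Otherwise let $Y_S(i)=0$. These are martingale differences, and each lies conditionally in an interval of length $4\ell_d/n_d$. The sweeps are deterministic intervals of rounds. Summing over those in $(\sigma_j,\tau_j]$, the Azuma--Hoeffding inequality gives
\[
\Pr\Big(\sum_SY_S(i)\ge D_j\Big)\le\exp\big(-D_j^2/(8V_j)\big).
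\]

The lead over $i$ is at least $\Delta\tau_j$ at time $\tau_j$ and at most $\sigma_j$ at time $\sigma_j$. So it grows by at least $D_j$ within the window. If cut $j$ removes $i^*$, then $i^*$ and each of the $k_j$ retained items $i$ were active throughout the window, and the sum of estimates of $i$ is at least that of $i^*$. Each retained item therefore has $\sum_SY_S(i)\ge D_j$. Apply Markov's inequality to the number of items with this property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Condition on the history before epoch $j$, with $i^*\in A$. Write $k=k_j$ and $m=n_jk$. Put $\lambda_c(i)=\frac1w\sum_{t\in c}(1-b_t(i))$. Given the earlier cells and $I_c$, the mean of $X_c$ is $\lambda_c(I_c)$.

Replacing the pair $(I_c,I_c)$ by another pair changes the regret of a round by at most $1$. A complete cell therefore has regret at most $w(\lambda_c(I_c)-\lambda_c(i^*))+2$. At most one cell is cut short by the horizon, and its regret is at most $w$. Thus
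\[
Z_j\le2m+w+wU^+,\qquad U=\sum_c\big(\lambda_c(I_c)-\lambda_c(i^*)\big),
\]
where $U^+=\max\{U,0\}$ and sums over $c$ run over the cells completed by time $T$.

Since $X_c=\langle p_c,\hl_c\rangle+\gamma\sum_i\hl_c(i)$, we have $U=U_1+U_2+U_3+U_4$, where
\begin{align*}
U_1&=\sum_c\big(\lambda_c(I_c)-X_c\big), & U_2&=\sum_c\big(\langle p_c,\hl_c\rangle-\hl_c(i^*)\big),\\
U_3&=\gamma\sum_c\sum_i\hl_c(i), & U_4&=\sum_c\big(\hl_c(i^*)-\lambda_c(i^*)\big).
\end{align*}
The terms of $U_1$ are martingale differences of variance at most $1/4$, so $\E[U_1^+]\le\sqrt m/2$. Also $U_3\ge0$ and $\E[U_3]\le\gamma km=\sqrt{km}$.

For $U_2$ we use the standard bound for follow-the-regularized-leader~\cite[Theorem~28.5]{LS}. The regularizer $-2\sum_i\sqrt{p(i)}$ varies by at most $2\sqrt k$ on the simplex, and the bound reads
\[
U_2\le\frac{2\sqrt k}\eta+\sum_c\sum_i\bigg[\big(p_c(i)-p_{c+1}(i)\big)\hl_c(i)-\frac{\big(\sqrt{p_c(i)}-\sqrt{p_{c+1}(i)}\big)^2}{\eta\sqrt{p_c(i)}}\bigg].
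\]
Use $\hl_c(i)\ge0$ and $p-q\le2\sqrt p(\sqrt p-\sqrt q)$, and maximize the resulting quadratic in $\sqrt p-\sqrt q$. This bounds each bracket by $\eta p_c(i)^{3/2}\hl_c(i)^2$, a nonnegative quantity with conditional mean at most $\eta\sqrt{p_c(i)}$. Hence $\E[U_2^+]\le2\sqrt k/\eta+\eta m\sqrt k=2\sqrt{2km}$.

For $U_4$, write $p=p_c(i^*)$ and $\xi=X_c\1(I_c=i^*)\in[0,1]$. Since $\gamma/(p+\gamma)\le\log(1+\gamma/p)$,
\[
e^{\gamma\hl_c(i^*)}\le(1+\gamma/p)^{\xi}\le1+\gamma\xi/p .
\]
The right side has conditional mean $1+\gamma\lambda_c(i^*)\le e^{\gamma\lambda_c(i^*)}$. So $\E[e^{\gamma U_4}]\le1$, and $\E[U_4^+]\le1/\gamma=\sqrt{km}$.

Altogether $\E[U^+]\le6\sqrt{km}=6k\sqrt{n_j}$. Finally $w\le2\ell_j/(n_jk)$, which gives $w\le\ell_j/\sqrt{n_j}$ and $w\E[U^+]\le12\ell_j/\sqrt{n_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The commitment time is given by Lemma~\ref{lem:sched}(d). Since $K/k_j\le e^{8v_j}$, Lemmas~\ref{lem:sched} and~\ref{lem:cut} show that $i^*$ is ever removed with probability at most
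\[
\sum_{j\ge1}e^{-2v_j}\le\sum_{j\ge1}\delta^{2j}\le\delta/2 .
\]
Let $Z$ be the sum of $Z_j$ over all $j\ge1$ with $k_j\ge2$. By Lemmas~\ref{lem:sched} and~\ref{lem:epoch}, and since $\sqrt n\ge400$,
\[
\E[Z]\le\ell\sum_{j\ge1}\Big(e^{-4v_j}+\frac{13}{\sqrt n}e^{-v_j}\Big)\le\frac\ell4\sum_{j\ge1}\delta^j\le\frac{\delta\ell}2 .
\]
So $Z\le\ell$ with probability at least $1-\delta/2$. If this holds and $i^*$ is never removed, then epoch $0$ costs at most $\ell$, the later epochs cost at most $\ell$, and the rounds after commitment cost nothing. Hence $R_T\le2\ell\le1601K\nu$.
\end{proof}

\section{Appendix for Section~\ref{sec:lb}}
\label{app:lb}

\subsection{Change of measure}

We use the standard chain rule and data-processing argument; see, for example,~\cite{GMS}. An \emph{experiment} consists of the random labeling of the items, the learner's random seed, and the outcomes up to a bounded stopping time. Let $\QQ$ and $\QQ'$ be its laws in two environments with the same distribution of labelings. Then $\KL(\QQ\|\QQ')$ is the $\QQ$-expected sum, over the duels performed, of the divergence between the two laws of the outcome. For Bernoulli divergences we use
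\begin{equation}\label{eq:kl}
\kl(p,q)\le6(p-q)^2\ \text{ for }p,q\in[\tfrac14,\tfrac34],
\qquad
\kl(p,q)\le\log\tfrac1\epsilon\ \text{ for }p,q\in[\epsilon,1-\epsilon].
\end{equation}
Data processing and the inequality $\kl(p,q)\ge p\log(1/q)-\log2$ give, for every event $E$,
\begin{equation}\label{eq:fano}
\QQ(E)\log\frac1{\QQ'(E)}\le\KL(\QQ\|\QQ')+\log2 .
\end{equation}
Since $\frac12(L-\log2)-\log2\ge L/4$, it follows that
\begin{equation}\label{eq:transfer}
\QQ(E)\ge\tfrac12\ \text{ and }\ \KL(\QQ\|\QQ')<L/4\quad\Longrightarrow\quad\QQ'(E)>2\delta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lb}}

\paragraph{Step 1: parameters.}
Here $K>10^8$ and $L<\frac14\log K$. Take $(h,z)$ from Definition~\ref{def:Phi}. If $z<L$, then $h\ge1$, and we replace $(h,z)$ by $(h-1,\nu)$. Since $\sqrt{\nu/L}=1/\Delta$ and $\nu=\phi(0)$, in either case we now have
\[
L\le z\le\nu,\qquad \phi^{(h)}(z)\le\log(K/\delta),\qquad \Phi=\Delta^{-h}\alpha,\quad\text{where }\alpha=\sqrt{z/L}\in[1,1/\Delta].
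\]
Let $H=h+1$, $z_1=z$ and $z_{r+1}=\phi(z_r)$. Then
\begin{equation}\label{eq:z}
z_r\ge4^r,\qquad z_r\ge\Delta^{-2(r-1)}z_1,\qquad z_H\le\tfrac54\log K .
\end{equation}
Let $g=\max\{4,\lfloor\alpha/5\rfloor\}$, so that $\alpha/7\le g\le4\alpha$ and $g\Delta\le1/5$. Define
\[
t_0=\lfloor10^{-7}K\nu\rfloor,\qquad t_1=gt_0,\qquad t_{r+1}=\big\lfloor(1-2^{-r})t_r/\Delta\big\rfloor\quad(1\le r<H),\qquad t^*=t_H .
\]
Then $t_0\ge\frac12\cdot10^{-7}K\nu\ge5\nu$, and $t_{r+1}\ge4t_r$ for $0\le r<H$. In particular $t_r\ge4^r$, so rounding down in the definition of $t_{r+1}$ retains at least a fraction $1-2^{-r}$. Since $\prod_{r\ge1}(1-2^{-r})>1/4$,
\[
t^*\ge gt_0\Delta^{-h}/16\ge10^{-10}K\nu\Phi .
\]
In the other direction, \eqref{eq:z} and $L\ge4$ give, for $1\le r\le H$,
\begin{equation}\label{eq:tr}
t_r\le4\alpha\Delta^{-(r-1)}t_0\le4t_0\sqrt{z_r/L}\le10^{-7}K\nu z_r .
\end{equation}

\paragraph{Step 2: the sequence.}
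Let $\epsilon_r=2^{-r-4}$. Partition the items into a special item $\star$, groups $G_r$ of size $\lfloor\epsilon_rK\rfloor$ for $1\le r\le H$, and a group $G_0$ containing the rest. Then
\begin{equation}\label{eq:size}
|G_0|+1\ge\tfrac{15}{16}K,\qquad |G_r|+1\ge\epsilon_rK\quad(1\le r\le H).
\end{equation}
Phase $0$ consists of the rounds up to $t_0$. For $1\le s\le H$, phase $s$ is $(t_{s-1},t_s]$. Phase $H+1$ consists of all later rounds, and we put $G_{H+1}=\emptyset$.

In phase $0$, set $P_t(i,j)=\frac12+\theta(i)-\theta(j)$, where
\[
\theta(\star)=\Delta,\qquad\theta=0\text{ on }G_0,\qquad\theta=-g\Delta\text{ on }G_1\cup\dots\cup G_H .
\]
All entries lie in $[\frac14,\frac34]$, and $b_t(i)-b_t(j)=\frac K{K-1}(\theta(i)-\theta(j))$.

In phase $s\ge1$, arrange the items in three tiers:
\[
\text{top: }\{\star\}\cup G_s,\qquad\text{middle: }\bigcup_{r<s}G_r,\qquad\text{bottom: }\bigcup_{r>s}G_r .
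\]
An item beats any item of a lower tier with probability $1-\epsilon_s$, and any item of its own tier with probability $\frac12$.

Both $G_s$ and the bottom tier have at most $\epsilon_sK\le2\epsilon_s(K-1)$ items. So the top items share a score of at least $1-2\epsilon_s$, middle items score at most $\frac12+\epsilon_s$, and bottom items score at most $2\epsilon_s$. In each round, $\star$ thus gains at least $\frac12-3\epsilon_s>\frac13$ on middle items and at least $1-2^{-s-2}$ on bottom items. This proves (i) and (ii), once we know that $\star$ is the winner.

\paragraph{Step 3: the fixed-gap condition.}
The lead of $\star$ over an item of $G_0$ grows by at least $\Delta$ in every round. For $r\ge1$, its lead over an item of $G_r$ is constant during phase $r$ and grows by at least $\Delta$ in every other round. It therefore suffices to show that this lead is at least $\Delta t_r$ at time $t_{r-1}$.

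For $G_1$, the lead at time $t_0$ is at least $g\Delta t_0=\Delta t_1$. For $1\le r<H$, the group $G_{r+1}$ is in the bottom tier in phases $1,\dots,r$. Using $t_s\le4^{s-r}t_r$, the lead over it at time $t_r$ is at least
\[
t_r-t_0-\sum_{s=1}^r2^{-s-2}t_s\ \ge\ t_r\big(1-4^{-r}-2^{-r-1}\big)\ \ge\ (1-2^{-r})t_r\ \ge\ \Delta t_{r+1}.
\]
Hence~\eqref{eq:gap} holds with $i^*=\star$.

\paragraph{Step 4: comparison environments.}
Fix a learner and label the items uniformly at random. Let $\PP$ be the law of the experiment for the sequence above. We compare it with the following laws, whose sequences need not satisfy~\eqref{eq:gap}.
\begin{itemize}
\item Under $\QQ$, we set $\theta(\star)=0$ in phase $0$ and change nothing else.
\item Under $\QQ_r$, for $1\le r\le H$, the item $\star$ is treated as a member of $G_r$ in every phase.
\end{itemize}
Let $M(t)$ be the number of duels involving $\star$ in the first $t$ rounds.

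Under $\QQ_r$, the matrices are invariant under permutations of $G_r\cup\{\star\}$. So, given the set of labels of $G_r\cup\{\star\}$, the seed and all outcomes, the label of $\star$ is uniform on that set. The same holds under $\QQ$ for $G_0\cup\{\star\}$ during the first $t_0$ rounds. A duel involves at most two items, so~\eqref{eq:size} gives
\begin{equation}\label{eq:sym}
\E_{\QQ}[M(t_0)]\le\frac{3t_0}K\le3\cdot10^{-7}\nu,\qquad
\E_{\QQ_r}[M(t_r)]\le\frac{2t_r}{\epsilon_rK},\qquad
\QQ_H(\text{$\star$ is named})\le\frac1{\epsilon_HK}.
\end{equation}

Define thresholds $m_0=10^{-4}\nu$ and $m_r=10^{-4}\,8^{-r}z_{r+1}$ for $1\le r<H$, and events
\[
E_r=\{M(t_r)>m_r\}\quad(0\le r<H),\qquad E_H=\{\text{the learner names $\star$ after $t_H$ rounds}\}.
\]
By Markov's inequality, $\QQ(E_0)\le0.003$. We claim that
\begin{equation}\label{eq:rare}
\QQ_r(E_r)\le e^{-z_r/2}\qquad(1\le r\le H).
\end{equation}
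For $r<H$, Markov's inequality with~\eqref{eq:z}, \eqref{eq:tr}, \eqref{eq:sym} and $z_{r+1}=\nu e^{z_r}$ gives
\[
\QQ_r(E_r)\le\frac{2t_r}{\epsilon_rKm_r}\le0.032\cdot16^rz_re^{-z_r}\le0.032\,z_r^3e^{-z_r}\le e^{-z_r/2},
\]
because $x^3e^{-x/2}\le11$ for $x\ge0$. For $r=H$, \eqref{eq:z} and $K>10^8$ give
\[
\QQ_H(E_H)\le\frac{2^{H+4}}K\le\frac{16\sqrt{\tfrac54\log K}}K\le K^{-5/8}\le e^{-z_H/2}.
\]

\paragraph{Step 5: the learner usually fails under $\QQ$.}
Fix $1\le r\le H$ and consider the first $t_r$ rounds. In phase $r$, the item $\star$ is in the top tier under both $\QQ$ and $\QQ_r$. So the two environments differ only in duels that involve $\star$ and take place by time $t_{r-1}$. By~\eqref{eq:kl}, each such duel has divergence at most $\kappa_r$, where
\[
\kappa_1=6g^2\Delta^2\le96z_1/\nu,\qquad\kappa_r=\log(1/\epsilon_{r-1})=(r+3)\log2\le2^r\quad(r\ge2).
\]
In both cases $\kappa_rm_{r-1}\le0.04\cdot4^{-r}z_r$.

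Halt the experiment just before any duel in the first $t_{r-1}$ rounds that would make $M$ exceed $m_{r-1}$. If there is no such duel, run it to time $t_r$. The laws of this halted experiment under $\QQ$ and $\QQ_r$ have divergence at most $\kappa_rm_{r-1}$. An early halt occurs exactly on $E_{r-1}$, so the halted experiment determines the event $E_r\setminus E_{r-1}$. By~\eqref{eq:fano}, \eqref{eq:rare} and $z_r\ge4^r$,
\[
\QQ(E_r\setminus E_{r-1})\le\frac{0.04\cdot4^{-r}z_r+\log2}{z_r/2}\le1.47\cdot4^{-r}.
\]
Summing over $r$ gives
\[
\QQ(E_H)\le\QQ(E_0)+\sum_{r=1}^H\QQ(E_r\setminus E_{r-1})\le0.003+0.49<\tfrac12 .
\]

\paragraph{Step 6: back to the true sequence.}
The environments of $\QQ$ and $\PP$ differ only in the duels of phase $0$ that involve $\star$, and there the means differ by at most $\Delta$. By~\eqref{eq:kl} and~\eqref{eq:sym},
\[
\KL(\QQ\|\PP)\le6\Delta^2\,\E_{\QQ}[M(t_0)]\le18\cdot10^{-7}L<L/4 .
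\]
Applying~\eqref{eq:transfer} to the complement of $E_H$ proves (iii). \qed

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose $K>\delta^{-4}$. By Lemma~\ref{lem:lb}, any learner that uses at most $t^*$ rounds errs with probability greater than $\delta$ on some fixed labeling. Hence $N>t^*$.

Suppose $K\le\delta^{-4}$. Then $\log(K/\delta)\le5L\le\nu$, so $\Phi\le\sqrt5$. Choose $\star$ uniformly from $[K]$. Under $\QQ$ all duels are fair. Under $\PP$, the item $\star$ beats every other item with probability $\frac12+\Delta$ in every round, and all other duels are fair. This sequence has fixed gap $\Delta$.

Under $\QQ$ the learner's behavior is independent of $\star$. It therefore misses $\star$ with probability at least $\frac12$, and over $t$ rounds $\KL(\QQ\|\PP)\le6\Delta^2\cdot2t/K$. By~\eqref{eq:transfer}, $N\ge K\nu/48\ge10^{-10}K\nu\Phi$.
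\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbreg}]
Following~\cite{SKM}, fix $\lceil K/2\rceil$ good items and $\lfloor K/2\rfloor$ bad items, and choose $\star$ uniformly among the good ones. Duels within a class are fair. Under $\QQ$, a good item beats a bad item with probability $0.65$. Under $\PP$, this probability is raised to $0.65+2\Delta\le0.75$ for $\star$.

Under $\PP$, the score of $\star$ exceeds that of the other good items by at least $\Delta$, and that of the bad items by at least $0.15$. So every pair other than $(\star,\star)$ costs at least $\Delta/2$, and every good--bad duel costs at least $1/14$.

Let $\rho=\min\{\Delta T/8,K\nu/2700\}$. Halt the experiment just before the number of good--bad duels would exceed $14\rho$. Let $E$ be the event that all $T$ rounds are completed and $(\star,\star)$ is played in more than half of them. Under $\PP$, the inequality $R_T\le\rho$ implies $E$. Under $\QQ$ the play is independent of $\star$, so $\QQ(E)\le\frac12$ and
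\[
\KL(\QQ\|\PP)\le6(2\Delta)^2\cdot\frac{14\rho}{K/2}\le\frac{672}{2700}L<\frac L4 .
\]
By~\eqref{eq:transfer}, $\PP(R_T>\rho)>2\delta$. The same then holds for some fixed choice of $\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:etc}]
For the upper bound, run Algorithm~\ref{alg} with arbitrary probes in place of the pairs $(I_c,I_c)$. The cuts are unaffected. When it commits to $i^*$, its regret is at most its commitment time.

For the lower bound, if $K\le\delta^{-4}$ then $\Phi\le\sqrt5$, and Theorem~\ref{thm:lbreg} applies with $T\ge K\nu/\Delta$. Otherwise use the randomly labeled sequence of Lemma~\ref{lem:lb} with $T\ge2t^*$. By (i), every round has nonnegative regret. By (iii), with probability greater than $2\delta$ the learner has not committed to the winner by the end of round $t^*$.

For $t_0<t\le t^*$, let $\xi_t=1$ if the learner committed before round $t$ or if $b_t(y_t)\le b_t(i^*)-\frac13$, and let $\xi_t=0$ otherwise. By (ii), given the labeling and the past, $\xi_t=1$ with probability at least $0.9$. By the Azuma--Hoeffding inequality, $\sum_t\xi_t\ge(t^*-t_0)/2$ except with probability at most $e^{-0.32(t^*-t_0)}\le\delta$.

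So with probability greater than $\delta$, this inequality holds and the learner has not committed to the winner by time $t^*$. If it has committed to another item, then (ii) gives $R_T\ge(T-t^*)/3\ge t^*/3$. If it has not committed at all, then $R_T\ge\frac16\sum_t\xi_t\ge t^*/16$. Hence on some fixed labeling, $R_T\ge t^*/16=\Omega(K\nu\Phi)$ with probability greater than $\delta$.
\end{proof}

\paragraph{Ordinary bandits.}
Suppose the learner pulls one arm $i$ per round and sees a Bernoulli reward of mean $b_t(i)$, where the means satisfy~\eqref{eq:gap}. The upper bound of Theorem~\ref{thm:main} holds with pulls in place of probes. For the lower bound, use means $\frac12+\theta(i)$ in phase $0$, and means $1-\epsilon_s$, $\frac12$ and $\epsilon_s$ for the three tiers of phase $s$. In the stationary case use $\frac12+\Delta$ for $\star$ and $\frac12$ for the other arms. The bounds on leads, divergences and counts used above all remain valid, so the same proofs apply.

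\end{document}
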